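# How Many Noisy Labels Does Online Conformal Prediction Need When the Noise Rate Is Unknown?

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust pinball loss of Xi et al. gives online conformal prediction precise coverage under uniform label noise, provided that the noise rate is known. We determine how far this assumption can be relaxed. Each example has its own unknown noise rate in a known interval and is labeled $m$ times, so $m=1$ is the original protocol.

For $K\ge3$ classes, every low-regret algorithm has a persistent coverage gap of at least $(1-o(1))(1-1/K)\delta$. Here $\delta$ is the reciprocal of a Chebyshev polynomial of degree $m$, and $o(1)$ vanishes with $\delta$. A new *Chebyshev pinball loss* attains this gap.

We also solve the finite-horizon problem. Suppose that noise rates are at most $1-\gamma$ and the horizon is $T\ge K^4$. For $1\ll\lambda\lesssim\log T$, the number of labels per example needed for coverage error $e^{-\lambda}$ is, up to absolute constants,
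$$\frac{\lambda}{\sqrt\gamma}+\frac{\lambda^2}{\gamma\log T}+\frac{\lambda^4}{K\gamma^2\log^3T}.$$
Thus the $\mathcal O(T^{-1/2})$ rate requires, up to a constant factor, enough labels to recover every clean label. Any fixed accuracy, in contrast, is attainable on long streams even when no clean label can be guessed appreciably better than chance.

## 1 Introduction

Online conformal prediction adjusts a threshold so that prediction sets cover the true label a prescribed fraction of the time, under arbitrary distribution shift [2, 3, 4]. The adjustment relies on observed labels, which are often wrong. Xi et al. [1] show that uniform label noise creates a coverage gap. They remove the gap with a robust pinball loss, obtaining coverage error $\mathcal O(T^{-1/2})$.

Their loss needs a single, known noise rate, which they identify as a limitation. Historical data may locate the rate in an interval, but difficult examples are mislabeled more often than easy ones [9]. Difficult examples also tend to be the ones that a prediction set misses, so the errors of a correction based on the average rate need not cancel. A natural remedy is to label each example several times. We ask how precise coverage can then be, and how many labels it takes.

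Our approach reads the robust pinball loss as a polynomial of degree one in the probability that a label is left uncorrupted. With $m$ labels and at least three classes, every polynomial of degree $m$ that vanishes at zero gives a loss correction. The best one comes from a Chebyshev polynomial, whose extreme points also give streams that no algorithm can tell apart.

Our contributions are the following.

- **The persistent gap.** We prove a lower bound for all algorithms and match it, including the leading constant, with an explicit loss (Proposition 3.1 and Corollary 4.3).
- **The finite-horizon law.** We determine the required number of labels up to absolute constants, jointly in the accuracy, noise level, number of classes and horizon (Corollary 4.5).
- **A separation between two and three classes.** On long streams, a fixed accuracy takes order $\gamma^{-1/2}$ labels per example when $K\ge3$, and at least order $\gamma^{-1}$ when $K=2$. For fixed $K$, recovering a clean label takes order $\gamma^{-2}$ (Appendix B).

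Polynomial approximation and moment matching are established tools [14, 15, 16]. Appendix A explains what we take from earlier work.

## 2 Preliminary

**Online conformal prediction.** Fix $\alpha\in(0,1/2]$ and the label space $[K]$. Except where stated, $K\ge3$. At time $t$, an input $X_t$ has scores $S_{t,k}\in[0,1]$ and a clean label $Y_t$. Write $S_t=S_{t,Y_t}$.

An *algorithm* outputs any set $\mathcal C_t\subseteq[K]$, possibly at random, using $X_t$ and its earlier observations. A *threshold algorithm*, as in [1], chooses $\tau_t$ before seeing $X_t$ and outputs $\mathcal C_t=\{k:S_{t,k}\le\tau_t\}$. With $Z_t=\mathbf 1\{Y_t\in\mathcal C_t\}$ and $\rho_t=|\mathcal C_t|/K$, define
$$\mathrm{EmErr}(T)=\Big|\frac1T\sum_{t=1}^TZ_t-(1-\alpha)\Big|,\qquad \mathrm{ExErr}(T)=\Big|\frac1T\sum_{t=1}^T\mathbb EZ_t-(1-\alpha)\Big|,\qquad \bar\rho=\frac1T\sum_{t=1}^T\mathbb E\rho_t .$$
Since $\mathrm{ExErr}\le\mathbb E\,\mathrm{EmErr}$, we prove lower bounds for the former and upper bounds for the latter.

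Mixing full and empty sets gives precise coverage without using any data. Following [1, 4], we exclude this by also measuring regret in the clean pinball loss $l(\tau,s)=\alpha(\tau-s)_++(1-\alpha)(s-\tau)_+$:
$$\mathrm{Reg}(T)=\sum_{t=1}^Tl(\tau_t,S_t)-\min_\tau\sum_{t=1}^Tl(\tau,S_t).$$

**Uniform label noise with unknown rates.** A *stream* chooses $(X_t,Y_t,\epsilon_t)$ as an arbitrary, possibly random, function of earlier rounds. We call $1-\epsilon_t$ the *reliability*. The algorithm knows only that it lies in $J=[\gamma_-,\gamma_+]$, where $0<\gamma_-<\gamma_+\le1$.

After predicting, the algorithm receives $m$ conditionally independent labels. Each equals $Y_t$ with probability $1-\epsilon_t$ and is otherwise uniform on $[K]$. The minimax risk is
$$\mathrm{Risk}(T)=\inf_{\text{threshold algorithms}}\ \sup_{\text{streams}}\ \max\big\{\mathbb E\,\mathrm{EmErr}(T),\ \mathbb E\,\mathrm{Reg}(T)/T\big\}.$$

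**Chebyshev polynomials.** Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. For any interval $J=[\gamma_-,\gamma_+]\subset(0,\infty)$, define $\varphi>0$, $\delta$ and $\theta$ by
$$\cosh\varphi=\frac{\gamma_++\gamma_-}{\gamma_+-\gamma_-},\qquad \delta=\frac1{\mathsf T_n(\cosh\varphi)}=\frac1{\cosh n\varphi},\qquad \theta=\frac{\coth n\varphi}{n\sinh\varphi}+\frac1{\sinh^2n\varphi}.$$
The polynomial
$$R(z)=\delta\,\mathsf T_n\Big(\frac{\gamma_++\gamma_--2z}{\gamma_+-\gamma_-}\Big)=\prod_{i=1}^n\Big(1-\frac z{\zeta_i}\Big)$$
has roots $\zeta_i\in J$ and satisfies $|R|\le\delta$ on $J$. Unless stated otherwise, $n=m$. Since $n\sinh\varphi\ge n\varphi$, we have $\theta\to0$ whenever $\delta\to0$.

## 3 The impact of an unknown noise rate

We first identify a gap that no amount of data removes.

**Proposition 3.1.** *Suppose $\theta\le\alpha$. The following hold for every $T$.*

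1. *There are two i.i.d. streams such that every algorithm has the same $\bar\rho$ on both, and on one of them*
$$\mathrm{ExErr}(T)\ge\delta\,|1-\alpha-\bar\rho|.$$
2. *Let $r\ge0$. If a threshold algorithm has $\mathbb E\,\mathrm{Reg}(T)\le rT$ on all i.i.d. streams, then on some i.i.d. stream*
$$\mathrm{ExErr}(T)\ge(1-\theta)\big(1-2\sqrt{r/\alpha}\big)(1-1/K)\,\delta .$$

**Interpretation.** The proof is in Appendix C.1. Proposition 3.1 of [1] gives the uncorrected algorithm a gap term $\frac{\epsilon}{1-\epsilon}(1-\alpha-\bar\rho)$. Part 1 shows that, with unknown rates, a term of the same form affects every algorithm, with coefficient $\delta$. It vanishes only at the average set size of random guessing, $(1-\alpha)K$.

At a finite horizon, more streams become indistinguishable. Take $J=[\gamma,1]$ with $\gamma\le1/2$, and put
$$L=\log T,\qquad \Lambda=\min\Big\{m\sqrt\gamma,\ \ (m\gamma L)^{1/2},\ \ (Km\gamma^2L^3)^{1/4},\ \ L\Big\}.\tag{1}$$

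**Proposition 3.2.** *Let $J=[\gamma,1]$, $\gamma\le1/2$ and $T\ge3$.*

1. *There are two i.i.d. streams such that every algorithm has $\mathrm{ExErr}(T)\ge\alpha e^{-40\Lambda}|1-\alpha-\bar\rho|-1/T$ on one of them, where $\bar\rho$ is measured on the first.*
2. *If a threshold algorithm has $\mathbb E\,\mathrm{Reg}(T)\le\alpha T/32$ on all i.i.d. streams, then $\mathrm{ExErr}(T)\ge\frac\alpha{32}e^{-40\Lambda}-1/T$ on some i.i.d. stream.*

**Proof sketch.** Appendix C.2 constructs two streams whose likelihoods, as polynomials in the reliability, agree through degree about $3\log T$. All reliabilities on which the streams differ are small enough that higher degrees cannot be detected in $T$ rounds. The coverage of a fixed set still differs between the streams by a Chebyshev approximation error.

## 4 Method

### 4.1 Chebyshev pinball loss

Take $n$ disjoint, nonempty blocks of the labels of one example. Let $A_{ik}$ be the average, over the labels $\tilde Y$ in block $i$, of
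$$\frac{K\,\mathbf 1\{\tilde Y=k\}-1}{K-1}.\tag{2}$$
Let $q=-1/(K-1)$, and let $e_d$ be the elementary symmetric polynomial of degree $d$. Define
$$u_k=\sum_{d=1}^n\frac{(-1)^{d-1}}{1-q^d}\,e_d\Big(\frac{A_{1k}}{\zeta_1},\dots,\frac{A_{nk}}{\zeta_n}\Big),\qquad W_k=u_k-\frac1K\sum_{k'}u_{k'}+\frac1K.\tag{3}$$
The weights $W_k$ sum to one and may be negative. The *Chebyshev pinball loss* is $\sum_kW_k\,l(\tau,S_{t,k})$. Writing $W(C)=\sum_{k\in C}W_k$, its gradient update is
$$\tau_{t+1}=\tau_t-\eta\big(W_t(\mathcal C_t)-(1-\alpha)\big),\qquad\tau_1\in[0,1].\tag{4}$$

**Proposition 4.1.** *For an example with clean label $y$ and reliability $z\in[0,1]$, and for every $C\subseteq[K]$,*
$$\mathbb E\,W(C)=\mathbf 1\{y\in C\}-R(z)\big(\mathbf 1\{y\in C\}-|C|/K\big).\tag{5}$$
*Moreover, with $\|\cdot\|_2$ the $L^2$ norm over the noisy labels,*
$$\|W(C)-(1-\alpha)\|_2\le1+2\sum_{k=1}^K\prod_{i=1}^n\Big(1+\frac{\|A_{ik}\|_2}{\zeta_i}\Big).\tag{6}$$

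**Interpretation.** The proof is in Appendix C.3. In expectation, the weights act like a single label with signed noise rate $R(z)$, which lies in $[-\delta,\delta]$ for $z\in J$. For $m=n=1$, the loss is exactly the robust pinball loss of [1] at the midpoint noise rate. For $K=2$, the denominators $1-q^d$ vanish at even $d$, which is why three classes are needed.

### 4.2 Convergence with a fixed number of labels

Here each label forms its own block, so $n=m$. Put
$$M=\max\Big\{\frac1{\gamma_-}-1,\ 1+\frac1{(K-1)\gamma_-}\Big\},\qquad G=1+\frac{3mM^{m-1}}{\gamma_-}.$$
If $\gamma_-\ge1/2$ and $m\le K$, then $G\le46m$.

**Proposition 4.2.** *With $\eta=1/(G\sqrt T)$, update (4) satisfies on every stream*
$$\mathbb E\,\mathrm{EmErr}(T)\le\frac\delta T\sum_{t=1}^T\mathbb E|Z_t-\rho_t|+\frac{3G}{\sqrt T},\qquad \frac{\mathbb E\,\mathrm{Reg}(T)}T\le\Big(1-\frac1K\Big)\delta+\frac{2G}{\sqrt T}.$$

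**Corollary 4.3.** *If $\theta\le\alpha$, then for every $T$,*
$$(1-\theta)\big(1-2\sqrt{\delta/\alpha}\big)\Big(1-\frac1K\Big)\delta\ \le\ \mathrm{Risk}(T)\ \le\ \Big(1-\frac1K\Big)\delta+\frac{3G}{\sqrt T}.$$

**Interpretation.** The proofs are in Appendix C.4. For fixed $\alpha$, the two persistent terms have ratio tending to one as $\delta\to0$. When $\bar\rho$ and $\delta$ are small, the persistent coverage term in Proposition 4.2 is about $(1-\alpha)\delta$, which also matches Proposition 3.1(1).

For example, let the noise rates vary over $[0.05,0.15]$, the range used in the main experiments of [1]. One, two and three labels give $\delta=1/18$, $1/647$ and $1/23274$. Averaging the robust pinball loss over the labels would leave the coefficient at $1/18$.

### 4.3 Convergence with any number of labels

Under heavy noise, $G$ grows exponentially in $m$. We therefore limit the degree to order $\log T$ and add a screening step. Half of the labels are used to look for a class with clear support. If one is found, it is treated as the clean label. Otherwise the reliability is probably small, and we apply (3) to the other half, using a shorter interval.

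**Proposition 4.4.** *Let $J=[\gamma,1]$, $\gamma\le1/2$ and $T\ge K^4$. For every $m$, some threshold algorithm satisfies on every stream*
$$\max\big\{\mathbb E\,\mathrm{EmErr}(T),\ \mathbb E\,\mathrm{Reg}(T)/T\big\}\le15\,e^{-\Lambda/220}.$$

**Corollary 4.5.** *Under the same conditions, let $2\log(64/\alpha)\le\lambda\le L/440$. The least $m$ for which $\mathrm{Risk}(T)\le e^{-\lambda}$ is, up to absolute constant factors,*
$$\frac{\lambda}{\sqrt\gamma}+\frac{\lambda^2}{\gamma L}+\frac{\lambda^4}{K\gamma^2L^3}.$$
*The same number is necessary if only the coverage error must be at most $e^{-\lambda}$ and the expected regret may be as large as $\alpha T/32$.*

**Interpretation.** The proofs are in Appendix C.5. There are three consequences.

- Any rate $T^{-c}$, including the rate of [1], requires order $(\gamma^{-1}+K^{-1}\gamma^{-2})\log T$ labels per example. A constant multiple of this number already recovers all $T$ clean labels (Appendix B.2).
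- For fixed $K$ and a fixed small error, order $\gamma^{-1/2}+\gamma^{-2}/\log^3T$ labels are necessary and sufficient. The saving over recovering a single clean label grows as $\log^3T$ until the first term dominates.
- Once $\log T\gtrsim\lambda/\sqrt\gamma$, order $\lambda/\sqrt\gamma$ labels suffice. For fixed $\lambda$ and $\gamma\to0$, so few labels of reliability $\gamma$ identify a uniformly random clean label with probability only $1/K+o(1)$.

## 5 Conclusion

We determined the cost of dropping the known noise rate from noise-robust online conformal prediction. The persistent gap is a Chebyshev approximation error, and a polynomial extension of the robust pinball loss attains it. At finite horizons, the exponent $\Lambda$ in (1) governs the error and determines how many labels are needed.

**Limitation.** The sharp constant requires $\theta\le\alpha$. The finite-horizon upper bound requires $T\ge K^4$, and the constants multiplying $\Lambda$ in the two bounds do not match. Our upper bounds hold in expectation and use the horizon to set the learning rate. The labels of one example must share a noise rate. The lower bounds use rates that vary between examples and depend on the clean label, so they do not apply to a single unknown rate shared by the whole stream. We report no experiments.

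## Appendix A. Related work

**Noise-robust conformal prediction.** The closest work is [1], whose loss is an unbiased correction in the sense of [8]. Einbinder et al. [5] obtain conservative coverage without knowing the rate, under a dominance condition on the scores. Sesia et al. [6] treat batch calibration with a known or estimated contamination model. Wang et al. [7] allow arbitrary flips of the coverage indicator and estimate them by playing full or empty sets. Under label noise, the indicator of such a set is never flipped, so these probes do not reveal the rate. We know of no earlier minimax bounds for our model.

**Repeated labels.** Hanada and Futami [10] identify binary annotator error rates that are constant within each class. Lee and Valiant [11] estimate the fraction of positively biased coins with adaptively many flips per coin. A fixed number of flips is studied in [12] for the distribution of biases, and in [13] for threshold functionals. These are binary problems. Proposition B.1 shows that our rates are unattainable with two classes.

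**Polynomial methods.** Screening on one half of a sample and using a polynomial estimator on the other appears in [14] and [13]. Chebyshev extrapolation to zero, with a matching moment construction, is used for support size estimation in [15], whose exponent has the same form as the second term of (1). The general duality is developed in [16]. Our additions are the multiclass weights (3), the pair in Lemma D.2 that yields the sharp constant, and the full law (1), including its $\log^{3/4}T$ regime.

## Appendix B. Additional results

### B.1 Two classes need more labels

**Proposition B.1.** *Let $K=2$, $J=[\gamma,1]$ and $\gamma\le1/2$. For every $T$, a threshold algorithm with $\mathbb E\,\mathrm{Reg}(T)\le\alpha T/16$ on all i.i.d. streams has $\mathrm{ExErr}(T)\ge\frac\alpha4e^{-4m\gamma}$ on one of them.*

*Proof.* Let $\delta'\le1$ be the uniform distance on $J$ from the constant $1$ to the odd polynomials of degree at most $m$, and let $P$ attain it. Then $1-P(z)^2/(1+\delta'^2)$ has degree at most $m$ in $z^2$. It equals $1$ at zero and has absolute value at most $2\delta'$ on $J$. Lemma D.1 on $[\gamma^2,1]$ gives $2\delta'\ge e^{-4m\gamma}$.

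By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $J$ of norm one that annihilates these odd polynomials and has $\sigma(J)=\delta'$. Place $\sigma$ on label 1 and $-\sigma$ on label 2. The positive and negative parts $P_\pm$ of the resulting measure are probability laws with $P_\pm(Y=1)=(1\pm\delta')/2$.

The probabilities of a noisy label vector under the two clean labels are $f(z)$ and $f(-z)$, for a polynomial $f$ of degree at most $m$. Their difference is odd, so $P_+$ and $P_-$ induce the same observations. Use $P_\pm$ with probability $2\alpha$, and otherwise set $Y=1$ and $z=1$. Lemma D.3(2), with $D=\{1\}$, $\Delta=\alpha\delta'$ and $\kappa=0$, completes the proof. ∎

### B.2 The cost of recovering clean labels

At reliability $\gamma$, the total variation distance between the law of the $m$ labels and the uniform law is at most $m\gamma$, by coupling. It is also at most $\frac12\big((1+K\gamma^2)^m-1\big)^{1/2}$, by the $\chi^2$ bound. Hence, if $m=o(\gamma^{-1}+K^{-1}\gamma^{-2})$, any rule identifies a uniformly random clean label with probability at most $1/K+o(1)$.

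Conversely, run the screening step of Appendix C.5 with $3L$ in place of $L$. If $m$ is a sufficiently large constant multiple of $(\gamma^{-1}+K^{-1}\gamma^{-2})L$, then $\Gamma\le\gamma$. By (8), all $T$ labels are then recovered with probability at least $1-K/T^2$.

## Appendix C. Omitted proofs

### C.1 Proof for Proposition 3.1

Let $\psi_k(\tilde y)=K\mathbf 1\{\tilde y=k\}-1$. Given clean label $k$ and reliability $z$, the noisy labels have density
$$\prod_{i=1}^m\big(1+z\psi_k(\tilde y_i)\big)=\sum_{j=0}^mz^jE_{jk},\qquad E_{jk}=\sum_{|I|=j}\prod_{i\in I}\psi_k(\tilde y_i),\tag{7}$$
with respect to the uniform law on $[K]^m$. We have $E_{0k}=1$ and $\sum_kE_{1k}=0$. Therefore the two laws in Lemma D.2, with $n=m$, induce identical distributions of noisy labels.

*Part 1.* Take $w=1-\alpha$ in Lemma D.2. Then $\Delta\ge\delta(1-\alpha-1/K)$. Apply Lemma D.3(1) with $\chi=\delta$ and $\kappa=0$. The observations have the same law on both streams, so $\bar\rho$ is the same.

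*Part 2.* Take $w=1-\theta$, so that $\Delta\ge\delta(1-\theta)(1-1/K)$. Since $1-w\le1-\alpha\le w$, some $p\in[0,1]$ satisfies $pw+(1-p)(1-w)=1-\alpha$.

With probability $p$, let $D=\{1\}$ and draw $(Y,z)$ from $P_\pm$. Otherwise, let $D=[K]\setminus\{1\}$ and draw from $P_\mp$. Then $\Pr(Y\in D)=1-\alpha\pm\Delta$, and the observations have the same law for both signs. Apply Lemma D.3(2) with $\kappa=0$. ∎

### C.2 Proof for Proposition 3.2

Apply Lemma D.2 with $w=1/2$, degree $n$ and interval $[\gamma,\Gamma]$, where $2\gamma\le\Gamma\le1$. Use its laws with probability $2\alpha$, and otherwise set $Y=1$ and $z=1$. With $D=\{1\}$, Lemma D.1 gives
$$\Pr(Y\in D)=1-\alpha\pm\Delta,\qquad\Delta\ge\alpha\exp\big(-4n\sqrt{\gamma/\Gamma}\big).$$

It suffices to arrange $\Delta\ge\alpha e^{-40\Lambda}$ and $\kappa\le T^{-2}$. Part 1 then follows from Lemma D.3(1) with $\chi=\Delta$. For part 2, Lemma D.3(2) gives error at least $\Delta/2-1/T$ when $T\ge32/\alpha$. For smaller $T$, the claimed bound is negative.

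**Case 1: $m\le4L$.** Take $n=m$ and $\Gamma=1$, so $\kappa=0$. Every term of (1) is at least $m\sqrt\gamma/4$. Hence $4n\sqrt{\gamma/\Gamma}\le16\Lambda$.

**Case 2: $m>4L$.** Define
$$\Gamma_*=\max\Big\{\frac Lm,\sqrt{\frac L{Km}}\Big\}.$$
Whenever $m\ge L$, definition (1) can be written as $\Lambda=L\min\{1,\sqrt{\gamma/\Gamma_*}\}$. Take
$$n=\lceil3L\rceil\le4L,\qquad\Gamma=\max\Big\{\frac n{16m},\sqrt{\frac n{16Km}}\Big\}\in[\Gamma_*/6,\,1].$$
If $\Gamma<2\gamma$, then $\Lambda\ge L/\sqrt{12}$ and both claimed bounds are negative. Otherwise,
$$4n\sqrt{\gamma/\Gamma}\le16L\min\{1,\sqrt{6\gamma/\Gamma_*}\}\le40\Lambda .$$

It remains to bound $\kappa$. The terms of (7) with $j\le n$ cancel by Lemma D.2. Under the uniform law, $\mathbb E\psi_k=0$, $\mathbb E|\psi_k|\le2$ and $\mathbb E\psi_k^2\le K$. The triangle inequality and orthogonality give, respectively, the two bounds in
$$\mathbb E|E_{jk}|\le\min\Big\{\tbinom mj2^j,\ \big(\tbinom mjK^j\big)^{1/2}\Big\}.$$
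For $j>n$ we have $\binom mj\le(em/n)^j$, so $\Gamma^j\,\mathbb E|E_{jk}|\le2^{-j}$. The measure $P_+-P_-$ has norm two, and total variation is half the $L^1$ distance. Thus $\kappa\le\sum_{j>n}2^{-j}=2^{-n}\le T^{-2}$. ∎

### C.3 Proof for Proposition 4.1

The variable (2) has mean $z$ if $k=y$ and mean $qz$ otherwise. By independence of the blocks, the $d$th symmetric polynomial in (3) has mean $z^de_d(1/\zeta_1,\dots,1/\zeta_n)$ in the first case, and $q^d$ times this value in the second.

Hence $\mathbb Eu_k$ is the same for all $k\ne y$, and $\mathbb Eu_y$ exceeds it by
$$\sum_{d=1}^n(-1)^{d-1}z^de_d(1/\zeta_1,\dots,1/\zeta_n)=1-R(z).$$
Therefore $\mathbb EW_k=(1-R(z))(\mathbf 1\{k=y\}-1/K)+1/K$. Summing over $C$ gives (5).

With $\rho=|C|/K$, we have $W(C)=\rho+\sum_k(\mathbf 1\{k\in C\}-\rho)u_k$. Since $1-q^d\ge3/4$, independence and the triangle inequality give $\|u_k\|_2\le\frac43\prod_i(1+\|A_{ik}\|_2/\zeta_i)$. This proves (6). ∎

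### C.4 Proofs for Proposition 4.2 and Corollary 4.3

Expanding $1/(1-q^d)$ as a geometric series gives
$$u_k=\sum_{j\ge0}\Big[1-\prod_{i=1}^m\Big(1-\frac{q^jA_{ik}}{\zeta_i}\Big)\Big].$$
Here $A_{ik}\in\{q,1\}$, so every factor has absolute value at most $M$. Let $u_\circ$ be the value of this expression when all $A_{ik}=q$. Changing one entry from $q$ to $1$ changes the $j$th summand by at most $M^{m-1}|q|^j(1-q)/\gamma_-$. Exactly $m$ pairs $(i,k)$ have $A_{ik}=1$, so
$$\sum_k|u_k-u_\circ|\le\frac{mM^{m-1}}{\gamma_-}\cdot\frac{1+|q|}{1-|q|}\le G-1.$$
Subtracting $u_\circ$ from every $u_k$ leaves $W$ unchanged. Thus $|W(C)-(1-\alpha)|\le G$.

By (5), the bias at time $t$ is at most $\delta|Z_t-\rho_t|\le(1-1/K)\delta$ in absolute value. Lemma D.4 now gives Proposition 4.2 and the upper bound in Corollary 4.3.

For the lower bound, an algorithm whose worst-case expected regret exceeds $\delta T$ has risk greater than $\delta$. For any other algorithm, apply Proposition 3.1(2) with $r=\delta$. ∎

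### C.5 Proofs for Proposition 4.4 and Corollary 4.5

If $L<20$, the bound exceeds one and the constant threshold $1/2$ suffices. Assume $L\ge20$. We construct weights satisfying Lemma D.4 with
$$\beta=3e^{-\Lambda/220},\qquad G=4T^{3/8}.$$
This proves the proposition, because $\Lambda\le L$ implies $3G/\sqrt T\le12e^{-\Lambda/220}$.

**Case 1: $m\le L$.** Use (3) on $[\gamma,1]$ with $n=\min\{m,\lfloor L/20\rfloor\}\ge m/40$ blocks of one label each. By (5) and Lemma D.1, the bias is at most $2e^{-2n\sqrt\gamma}\le2e^{-\Lambda/20}$. The right side of (6) is at most $1+2K8^n\le G$.

**Case 2: $m>L$.** Let $n=\lfloor L/20\rfloor\ge L/40$ and $\Gamma=120\Gamma_*$, with $\Gamma_*$ as in Appendix C.2. Let $\hat A_k$ be the average of (2) over the first $h=\lfloor m/2\rfloor\ge m/3$ labels. Say that class $k$ *passes* if $\hat A_k\ge\Gamma/2$.

- If some class passes, put weight one on the first such class.
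- Otherwise, apply (3) to $n$ blocks of the remaining labels, each of size $\lfloor m/(2n)\rfloor\ge9m/L$. Use the interval $[\min\{\gamma,\Gamma/2\},\Gamma]$, which may extend beyond one.

Fix the clean label $y$ and reliability $z$, and write $s=\max\{1,z/\Gamma\}$.

*Screening.* The variable (2) has range at most $3/2$. For $k\ne y$, its mean is negative and its variance is at most $9/(4K)$. For $k=y$, its variance is at most $\frac94(z+1/K)$. For every $v\ge\Gamma$,
$$\frac{hv^2}{20v+18/K}\ge\frac m{120}\min\{v,Kv^2\}\ge\frac{Lv}\Gamma .$$
Apply Bernstein's inequality with deviation $v/2$, taking $v=\Gamma$ for $k\ne y$ and $v=z$ for $k=y$. This gives
$$\Pr(\text{a wrong class passes})\le(K-1)e^{-L},\qquad\Pr(y\text{ does not pass})\le e^{-Ls}\quad\text{if }z\ge\Gamma.\tag{8}$$

*Polynomial step.* Each block average has mean at most $z$ in absolute value, and variance at most
$$\frac14\Big(\frac{zL}m+\frac L{Km}\Big)\le(s\Gamma)^2.$$
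Hence $\|A_{ik}\|_2\le2s\Gamma$. Since $\zeta_i\le\Gamma$ and $\prod_i\zeta_i\ge(\Gamma/4)^n$, the right side of (6) is at most $3K(12s)^n$.

If $z\le\Gamma$, then $(12s)^{2n}\le T^{1/4}$, and Lemma D.1 gives
$$|R(z)|\le2\exp\big(-2n\sqrt{\min\{\gamma/\Gamma,1/2\}}\big)\le2e^{-\Lambda/220}.$$
If $z>\Gamma$, then $|R(z)|\le(4s)^n$, and (8) gives
$$\Pr(\text{no class passes})\,(12s)^{2n}\le\exp\Big(-Ls+\frac L{10}\log(12s)\Big)\le T^{-3/4}.$$

*Combining the steps.* The two halves are independent given $(y,z)$. The absolute bias is therefore at most
$$K/T+\max\{2e^{-\Lambda/220},\,T^{-3/4}\}\le\beta.$$
The second moment is at most $1+9K^2T^{1/4}\le G^2$. This proves Proposition 4.4.

For Corollary 4.5, the condition $\Lambda\ge440\lambda$ is sufficient by Proposition 4.4, since $\lambda\ge\log15$. Conversely, $e^{-\lambda}\le\alpha/32$ and $1/T\le e^{-\lambda}$. Proposition 3.2(2) therefore forces
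$$40\Lambda\ge\lambda-\log(64/\alpha)\ge\lambda/2.$$
Solving these two conditions for $m$ in the first three terms of (1) gives the stated order. ∎

## Appendix D. Helpful lemmas

**Lemma D.1.** *Fix a degree $n\ge1$ and an interval $J=[\gamma_-,\gamma_+]\subset(0,\infty)$.*

1. *We have $e^{-n\varphi}\le\delta\le2e^{-n\varphi}$, $\prod_i\zeta_i\ge(\gamma_+/4)^n$ and $\varphi\ge2\sqrt{\gamma_-/\gamma_+}$. If $\gamma_+\ge2\gamma_-$, then also $\varphi\le4\sqrt{\gamma_-/\gamma_+}$.*
2. *There are distinct $z_0,\dots,z_n\in J$, a probability vector $(p_j)$, a number $\bar h>0$, and $\omega_j\in[-1,\theta]$ with $\sum_jp_j\omega_j=0$, such that every polynomial $f$ of degree at most $n$ satisfies*
$$\sum_j(-1)^jp_jf(z_j)=\delta f(0),\qquad\sum_j(-1)^jp_j\omega_jf(z_j)=-\delta\Big(f(0)+\frac{f'(0)}{\bar h}\Big).\tag{9}$$

*Proof.* Let $c$ be the midpoint of $J$ and $d$ its half-width. The bounds on $\delta$ and $\varphi$ follow from $\delta=1/\cosh n\varphi$ and $\varphi=2\operatorname{artanh}\sqrt{\gamma_-/\gamma_+}$. Also,
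$$\prod_i\zeta_i=2(d/2)^n\cosh n\varphi\ge(de^\varphi/2)^n\ge(c/2)^n\ge(\gamma_+/4)^n.$$

For part 2, take $z_j=c-d\cos(j\pi/n)$, so that $R(z_j)=(-1)^j\delta$. Let $\ell_j$ be the Lagrange basis at these points. Then $\ell_j(0)$ has sign $(-1)^j$, and $\ell_j'(0)=-h_j\ell_j(0)$, where $h_j=\sum_{i\ne j}1/z_i$.

Put $p_j=\delta|\ell_j(0)|$. Interpolating $R$ shows that $\sum_jp_j=1$ and
$$\bar h:=\sum_jp_jh_j=-R'(0)=\frac{n\tanh n\varphi}{d\sinh\varphi}.$$
Set $\omega_j=h_j/\bar h-1\ge-1$. Interpolating $f$, and evaluating the interpolant and its derivative at zero, gives (9).

The points $\cos(j\pi/n)$ are the roots of $(x^2-1)\mathsf T_n'(x)$, which equals $n\sinh\varphi\sinh n\varphi$ at $x=\cosh\varphi$. Its logarithmic derivative gives
$$\sum_i\frac1{z_i}=\frac{\coth\varphi+n\coth n\varphi}{d\sinh\varphi}.$$
Subtracting $1/z_n=(\cosh\varphi-1)/(d\sinh^2\varphi)$ yields
$$\max_jh_j=h_n=\frac{1/\sinh\varphi+n\coth n\varphi}{d\sinh\varphi}=(1+\theta)\bar h.\qquad∎$$

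**Lemma D.2.** *Let $w=1/2$ or $1/2\le w\le1-\theta$. There are laws $P_\pm$ of $(Y,z)\in[K]\times J$ with the following properties.*

1. *$P_\pm(Y=1)=w\pm\Delta$, where $\Delta=\delta\big(w-(2w-1)/K\big)$. Under each law, the other labels are equally likely.*
2. *Let $f_1,\dots,f_K$ be polynomials of degree at most $n$ with a common value at zero and $\sum_kf_k'(0)=0$. Then $f_Y(z)$ has the same mean under both laws.*

*Proof.* Put $\rho=1/K$, $v=2w-1$, and
$$a_j=w+\rho v\omega_j,\qquad b_j=1-w-(1-\rho)v\omega_j.$$
These numbers are nonnegative by the condition on $w$. Define a signed measure by
$$\nu(1,z_j)=2(-1)^jp_ja_j,\qquad\nu(k,z_j)=-\frac{2(-1)^jp_jb_j}{K-1}\quad(k\ne1).$$
Let $f_0$ be the common value at zero, and let $\bar f$ be the average of $f_2,\dots,f_K$. By (9),
$$\frac1{2\delta}\int f_k(z)\,d\nu=f_0\,(2w-1-v)-\frac v{\bar h}\big(\rho f_1'(0)+(1-\rho)\bar f'(0)\big)=0.$$
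In particular, $\nu$ has total mass zero. Its norm is $2\sum_jp_j(a_j+b_j)=2$. Its positive and negative parts are therefore probability laws $P_\pm$ satisfying part 2.

On $\{Y=1\}$, the measure $|\nu|$ has mass $2w$, and $\nu$ has mass $2\delta(w-\rho v)$ by (9). This gives part 1. ∎

**Lemma D.3.** *Let $K\ge2$ and $\Delta\ge0$. Let $P_\pm$ be laws of a set $D\subseteq[K]$, a label $Y$ and a reliability $z\in J$, with $P_\pm(Y\in D)=1-\alpha\pm\Delta$. Suppose the two induced joint laws of $D$ and the noisy labels are within total variation distance $\kappa$.*

1. *Suppose $D=\{1\}$ and the other labels are equally likely under each law. Let $\chi\in[0,1]$ satisfy $\chi(1-\alpha-1/K)\le\Delta$. There are two i.i.d. streams such that every algorithm has $\mathrm{ExErr}(T)\ge\chi|1-\alpha-\bar\rho|-T\kappa$ on one of them, with $\bar\rho$ measured under $P_+$.*
2. *There are two i.i.d. streams such that every threshold algorithm with $\mathbb E\,\mathrm{Reg}(T)\le rT$ on both has, on one of them,*
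$$\mathrm{ExErr}(T)\ge\Delta\big(1-2\sqrt{(r+T\kappa)/\alpha}\big)-T\kappa.$$

*Proof.* In both constructions, the laws of the algorithm's outputs on the two streams are within total variation distance $T\kappa$.

*Part 1.* Use a constant input, so that $\mathcal C_t$ is independent of $Y_t$. Under $P_+$, let $x_1$ be the time-averaged probability of including label 1. Let $x_0$ be the corresponding average over the other labels. Put $c=(1-\alpha)x_1+\alpha x_0$.

The two expected coverage rates are within $T\kappa$ of $c\pm\Delta(x_1-x_0)$. Moreover, $c-\bar\rho=(1-\alpha-1/K)(x_1-x_0)$. The larger error is therefore at least
$$|c-(1-\alpha)|+\chi|c-\bar\rho|-T\kappa\ge\chi|1-\alpha-\bar\rho|-T\kappa.$$

*Part 2.* Let $X=(D,U)$, where $U$ is independent and uniform on $[0,1]$. Give labels in $D$ the score $U/2$ and all others the score $(1+U)/2$. With $d(\tau)=\min\{|\tau-1/2|,1/2\}$, the distribution functions of the clean score are
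$$F_\pm=F_0\pm\Delta(1-2d).$$
Here $F_0$ has density $2(1-\alpha)$ on $[0,1/2]$ and $2\alpha$ on $[1/2,1]$. Consequently, for fixed $\tau$,
$$\mathbb E_\pm[l(\tau,S)-l(1/2,S)]=\int_{1/2}^\tau\big(F_\pm-(1-\alpha)\big)\ge\alpha d(\tau)^2\pm H(\tau),$$
where $H(\tau)=\Delta\int_{1/2}^\tau(1-2d)$ and $|H|\le\Delta/4$.

Now let $\tau$ be the algorithm's threshold at a uniformly random time. It is independent of that round's data. Add the two regret bounds and use that $\alpha d^2-H$ has oscillation at most one. This gives
$$2r\ge2\alpha\,\mathbb E_+d(\tau)^2-T\kappa.$$
Thus $\mathbb E_+d(\tau)\le\sqrt{(r+T\kappa)/\alpha}$. The expected coverage rates differ by
$$\mathbb E_+F_+(\tau)-\mathbb E_-F_-(\tau)\ge2\Delta\big(1-2\mathbb E_+d(\tau)\big)-T\kappa.$$
One of them is at least half this far from $1-\alpha$. ∎

The last lemma extends the telescoping and martingale argument of [1, 2] to biased weights. It uses convexity only for the clean loss, since a loss with negative weights need not be convex.

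**Lemma D.4.** *Let $W$ be a function of one round's noisy labels with $\sum_kW_k=1$. Suppose that for all clean labels $y$, reliabilities in $J$ and sets $C$,*
$$|\mathbb EW(C)-\mathbf 1\{y\in C\}|\le\beta,\qquad\|W(C)-(1-\alpha)\|_2\le G.$$
*Run (4) with $\eta=1/(G\sqrt T)$. Let $\beta_t$ be the mean of $W_t(\mathcal C_t)-Z_t$ given the past and $(X_t,Y_t,\epsilon_t)$. Then*
$$\mathbb E\,\mathrm{EmErr}(T)\le\frac1T\sum_t\mathbb E|\beta_t|+\frac{3G}{\sqrt T},\qquad\mathbb E\,\mathrm{Reg}(T)\le\beta T+2G\sqrt T.$$

*Proof.* Let $g_t=W_t(\mathcal C_t)-(1-\alpha)$, and write
$$Z_t-(1-\alpha)=g_t-\xi_t-\beta_t.$$
The $\xi_t$ are martingale differences with $\mathbb E\xi_t^2\le G^2$, so $\mathbb E|\sum_t\xi_t|\le G\sqrt T$. Also, $g_*=\max_{t\le T}|g_t|$ satisfies $\mathbb Eg_*\le(\sum_t\mathbb Eg_t^2)^{1/2}\le G\sqrt T$.

If $\tau_t>1$, the set is full and $g_t=\alpha$. If $\tau_t<0$, it is empty and $g_t=\alpha-1$. In both cases $\beta_t=0$. By induction, all thresholds lie in $[-\eta g_*,1+\eta g_*]$. Telescoping (4) gives $|\sum_tg_t|\le1/\eta+g_*$, which proves the coverage bound.

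Choose a minimizer $\tau^*\in[0,1]$ of the cumulative clean loss. Since $Z_t-(1-\alpha)$ is a subgradient of $l(\cdot,S_t)$ at $\tau_t$,
$$\mathrm{Reg}(T)\le\sum_t(g_t-\xi_t-\beta_t)(\tau_t-\tau^*).$$
Expanding $(\tau_{t+1}-\tau^*)^2$ bounds the $g_t$ terms by $\frac1{2\eta}+\frac\eta2\sum_tg_t^2$, whose mean is at most $G\sqrt T$. The sum $\sum_t\xi_t\tau_t$ has mean zero, and $\tau^*\sum_t\xi_t\le|\sum_t\xi_t|$. Finally, $|\beta_t(\tau_t-\tau^*)|\le\beta$, because $\beta_t=0$ unless $\tau_t\in[0,1]$. Adding these bounds proves the regret bound. ∎
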